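\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dir}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\id}[1]{{d_{\mathrm{#1}}\hbox{-}\mathrm{ID}}}

\title{How Similar Are Two Single-Crossing Elections?\\
\large A Gaussian Limit for $m$ Candidates and $\log m\ll n\ll m$ Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the typical single-crossing election with $m$ candidates and $n$ voters, assuming that $n/\log m\to\infty$ and $n/m\to0$. For each $\eps>0$, all but an exponentially small fraction of these elections lie within isomorphic swap and Spearman distance $\eps nm^2$ of one explicit election. Its candidates are standard Gaussian points in the plane, and its voters rank them along evenly spaced directions. We also show that there are $((\gamma+o(1))m/n)^{mn/2}$ such elections, for an absolute constant $\gamma$ whose value we do not determine. Both results also hold for isomorphism classes and for single-crossing domains with $n$ orders. In this range, drawing Gaussian points therefore simulates uniform sampling up to a vanishing normalized isomorphic distance.
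\end{abstract}

\section{Introduction}

An election is single-crossing if its voters can be lined up so that every pair of candidates changes its relative order at most once along the line. Faliszewski et al.~\cite{source} used this class to illustrate election isomorphism: up to renaming there is only one maximal single-peaked domain, whereas maximal single-crossing domains can differ. They asked how to sample single-crossing domains uniformly at random. They also introduced isomorphic distances, which allow a quantitative form of their comparison. How far apart are two \emph{typical} single-crossing elections, and what does one of them look like?

We answer this for elections with many more candidates than voters, provided that the number of voters is superlogarithmic. Let $\dir(\theta)=(\cos\theta,\sin\theta)$. For each $m$, take points $g^1,\dots,g^m\in\R^2$ whose empirical distribution converges weakly to the standard Gaussian one (independent Gaussian points do so almost surely). In the \emph{Gaussian election} $G_{m,n}$, voter $t\in[n]$ ranks the candidates by the scores $\langle g^a,\dir(\pi t/n)\rangle$. We assume that there are no ties. This election is single-crossing, and almost all the others turn out to be almost isomorphic to it.

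\subsection{Motivation}

Experiments on single-crossing elections, including those in the map-of-elections framework, use a nonuniform generator for lack of an efficient uniform one~\cite{map,szufa}. In that framework an election matters only through its distances to other elections. A sample that is close to a uniform one in an isomorphic distance is thus an adequate substitute.

There is also a combinatorial reason to ask. With the voters lined up, a single-crossing election is a multichain in the weak order on permutations. The maximal chains are the sorting networks, whose limit is known thanks to a bijection with Young tableaux. We know of no such bijection for short chains, and we find their limit without any exact formula.

\subsection{Our Contribution}

Throughout, we consider $m\to\infty$ and $n=n(m)$ such that
\begin{equation}\label{regime}
n/\log m\to\infty\qquad\text{and}\qquad n/m\to0 .
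\end{equation}
We view a domain as an election with one voter for each of its orders.

\begin{theorem}\label{main}
There is an absolute constant $\gamma\in[\pi/e^2,\infty)$ with the following property. Assume~\eqref{regime}. Let $\mathcal S$ be the set of single-crossing elections with $n$ voters over $m$ given candidates, or the set of single-crossing domains with $n$ orders over these candidates, or the set of isomorphism classes of either kind. Then:
\begin{enumerate}
\item $|\mathcal S|=\big((\gamma+o(1))\,m/n\big)^{mn/2}$.
\item For each $\eps>0$ there is $\delta>0$ such that, for large $m$, all but an $e^{-\delta mn}$ fraction of the members $E$ of $\mathcal S$ satisfy
\[
\id{swap}(E,G_{m,n})\le\id{Spear}(E,G_{m,n})\le\eps nm^2 .
\]
\end{enumerate}
\end{theorem}

Both distances have diameter $\Theta(nm^2)$. So, under~\eqref{regime}, two independent uniform members of $\mathcal S$ are at a vanishing normalized distance from each other, with high probability. They are equally close to an election obtained by drawing $m$ Gaussian points and sorting them $n$ times. This is a guarantee in the isomorphic distance, not in total variation.

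The proof rests on the following picture. Give each candidate a real score in each vote. The single-crossing property confines the score vectors to a two-dimensional surface in $\R^n$. On average over many votes, the entropy of a candidate in vote $t$ is, up to an additive constant, half the logarithm of the area available to it in coordinates $t$ and $t+1$. An inequality for polygons bounds these areas by the area of one fixed planar projection, and in that projection the Gaussian density is optimal. Most of the work goes into showing that the same unknown constant appears in the upper and the lower bound.

\subsection{Related Work}

The closest result is due to Elvey Price and Park~\cite{antichains}. From the limit shape of random antichains in a cube, they derive a Gaussian limit for a uniform interval of the weak order, which corresponds to $n=3$. Earlier estimates of the number of intervals are due to Hammett and Pittel~\cite{hp} and Boretsky et al.~\cite{bruhat}. With three voters the surface is a hypersurface, whereas its codimension grows in our setting. We do not use these results.

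Maximal single-crossing domains correspond to sorting networks. Stanley~\cite{stanley} counted them, and the Edelman--Greene bijection~\cite{eg} lets one sample them (see also~\cite{outer}). Dauvergne~\cite{dauvergne} proved the conjectures of Angel et al.~\cite{ahrv} on their limit. It has the same form as ours, but with the Gaussian distribution replaced by the projection of the uniform measure on a sphere. Presniakov and Tiskin~\cite{hecke} study both of these shapes as geodesics in a continuous Hecke monoid. For other counting results on structured elections, see~\cite{cf,ll}.

We borrow the general strategy of cutting and gluing from variational principles for tilings~\cite{ckp}, the use of speeds in a stationary local limit from Dauvergne and Vir\'ag~\cite{dv}, and the blow-up method from the calculus of variations~\cite{fm}.

\section{Preliminaries}

The Spearman distance between two votes is the sum, over the candidates, of the differences between their positions. The swap distance is the number of pairs ordered differently. The isomorphic distances $\id{Spear}$ and $\id{swap}$ minimize the sum of such distances over all matchings of the candidates and of the voters~\cite{source}. We have $\id{swap}\le\id{Spear}$, by the Diaconis--Graham inequality~\cite{dg}.

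Logarithms are natural, and $C$ is an absolute constant that may change between occurrences. We omit rounding where it is immaterial.

We write votes from left to right, in increasing order of preference. In a sequence of votes, $a$ \emph{overtakes} $a'$ if $a$ is to the left of $a'$ in one vote and to the right of it in the next. Such an event is a \emph{crossing}. A \emph{chain} is a sequence in which each pair crosses at most once. A sequence is \emph{labeled} if the candidates carry labels and the overtaking candidate always has the strictly larger one. A labeled sequence is a chain, and every chain can be labeled by reversing its first vote. A \emph{site} is a pair of a candidate and a vote. We put
\[
\psi(\kappa)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa .
\]
This increasing, concave function is the largest entropy of a nonnegative integer random variable with mean $\kappa$.

\begin{lemma}\label{basic}
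Consider sequences of $K$ votes over $r$ candidates, with a given first vote.
\begin{enumerate}
\item At most $e^{\psi(\kappa)rK}$ of them have at most $\kappa rK$ crossings.
\item In a labeled chain, group the labels into intervals, called classes. \emph{Uncross} it, that is, in every vote rearrange the members of each class into their order in the first vote. The result is labeled by the classes, and the number of crossings between any two classes is unchanged. It has at most $e^{\psi(\kappa)rK}$ preimages with at most $\kappa rK$ crossings inside the classes.
\end{enumerate}
\end{lemma}
\begin{proof}
The inversion tables of consecutive votes consist of at most $rK$ nonnegative integers whose sum is the number of crossings. This gives both bounds. Next, let $A$ be a lower class than $A'$. The $i$-th member of $A'$ is to the right of the $j$-th member of $A$ exactly if some $|A'|-i+1$ members of $A'$ are all to the right of some $j$ members of $A$. This persists in later votes. Finally, the number of crossings between $A$ and $A'$ is the increase in the number of such pairs $(i,j)$.
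\end{proof}

\paragraph{Windows.} Take $K$ votes with at most $\kappa$ crossings per site. Cut the positions into \emph{windows} of length $r$, with a uniformly random offset. For each vote and position, \emph{record} by how many windows its occupant has moved since the first vote. Total displacement is at most twice the number of crossings, so the expected mean absolute value of the records is at most $2\kappa K/r$. Their entropy per site is therefore at most $2\psi(2\kappa K/r)$. The sequence is determined by its first vote, the records, and its restrictions to the sets of candidates that start in the same window.

\paragraph{Trajectories.} A \emph{trajectory} is a vector $x\in\R^n$ of scores, extended by $x_{t+n}=-x_t$. Trajectories without ties are \emph{compatible} if sorting them in each coordinate gives a chain. Put $\theta_t=\pi t/n$ and
\[
z(x)=\frac2n\sum_{t=1}^n x_t\,\dir(\theta_t).
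\]
If $d$ is the difference of two compatible trajectories, then there is $\theta^*$, halfway between two consecutive $\theta_t$, such that $d_t\sin(\theta_t-\theta^*)>0$ for all $t$. The mean of these products is at most $|z(d)|/2$. The mean of $|\sin(\theta_t-\theta^*)|^{-1/2}$ is bounded, so H\"older's inequality gives
\begin{equation}\label{weak}
\frac1n\sum_{t=1}^n|d_t|^{1/3}\le C|z(d)|^{1/3}.
\end{equation}
The vectors in $\R^M$ for which the mean of $|d_i|^{1/3}$ is at most $D^{1/3}$ form a set of volume at most $(CD)^M$, as one sees by integrating $\exp(-\sum|d_i/D|^{1/3})$. For $D\ge1$, the same bound holds for the number of its integer points.

\begin{lemma}\label{crude}
At most $r^{Cr}(C(1+\kappa))^{rK/2}$ chains with $K$ votes over $r$ candidates have at most $\kappa rK$ crossings. With $\kappa=r/K$, this bounds the number of all chains.
\end{lemma}
\begin{proof}
We first count all chains. For $r\le K$, Lemma~\ref{basic} suffices. Otherwise use positions as scores, so that the points $z(x^a)$ lie in a square of side $4r$. Order them along a $\frac12$-H\"older space-filling curve, and cut this order into groups of between $K$ and $2K$ candidates. The squared diameters of the groups sum to at most $Cr^2$. Specify the groups and the trajectory of one member of each, in $r^{Cr}$ ways.

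By~\eqref{weak} and concavity, the offsets of the candidates from these members have mean cube root at most $C(rK)^{1/6}$. At most $(C\sqrt{rK})^{rK}$ arrays of offsets satisfy this. The condition is invariant under permuting the entries within a group and a vote. Hence there are at most $(C\sqrt{rK})^{rK}/(K/e)^{rK}$ ways to choose the \emph{sets} of positions that the groups occupy. By Lemma~\ref{basic}, there are at most $r!\,C^{rK}$ choices of chains inside the groups. This gives the bound for $\kappa=r/K$.

For general $\kappa$, apply this bound to windows of length $(1+\kappa)K$. For some offset the records have mean absolute value at most $2$, so there are $C^{rK}$ choices for them.
\end{proof}

\begin{corollary}\label{tools}
\begin{enumerate}
\item Let $\F$ be a family of chains with $K$ votes over $r$ candidates and at most $V\ge1$ crossings per site. Deleting a fixed set of $\beta r$ candidates reduces $\log|\F|$ by at most $\frac12\beta rK\log V+C\beta rK\log(2/\beta)+Cr\log r$.
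\item Consider the $r$-tuples of vectors in $\R^K$ whose offsets from a given vector have mean cube root at most $D^{1/3}$ in absolute value. Those whose votes form a chain from $\F$ have volume at most $(CD)^{rK}|\F|/r!^K$. The compatible ones have volume at most $(CD^2/(rK))^{rK/2}e^{CK^2}r^{Cr}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, specify the positions and the chain of the deleted candidates. For the second, all orderings of the coordinates have equal volume. In both cases apply Lemma~\ref{crude}.
\end{proof}

We call the last estimate the \emph{crude bound}.

\section{The Entropy Constant}

We define the constant through chains that behave as if the candidates with label $y$ were spread evenly and moved $v(y)$ positions per vote.

\begin{definition}
Let $v\colon[0,1]\to\R$ be nondecreasing. A \emph{band} with profile $v$ is a sequence of nonempty families $\F$ of labeled chains, with $K\to\infty$ votes and $r\to\infty$ candidates labeled $1/r,\dots,1$. The chains in each family share their first vote. For all intervals $I,I'$, the number of times that a label from $I'$ overtakes a label from $I$ is, in each chain, at most
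\[
rK\Big(\int_I\int_{I'}(v(y')-v(y))_+\,dy'\,dy+o(1)\Big).
\]
The \emph{width} of the band is $v(1)-v(0)$, and its \emph{entropy} is $\limsup\frac1{rK}\log|\F|$. Let $h(V)$ be the supremum of the entropies of bands of width at most $V$, and put
\[
c=\limsup_{V\to\infty}e^{2h(V)}/V,\qquad\gamma=\pi c .
\]
\end{definition}

Restricting a band to a label interval of length $p$, on which $v$ grows by $\Delta$, gives a band of width $p\Delta$. Hence, for every finite partition of $[0,1]$ into intervals, the entropy of a band is at most
\begin{equation}\label{subadd}
\sum_i p_i\big(\log(1/p_i)+h(p_i\Delta_i)\big).
\end{equation}
Taking $\lceil\sqrt V\rceil$ equal intervals and using $h\le\psi$, we get $c<\infty$.

For a lower bound, take candidates $(j,i)\in[k]\times[K^2]$ and let vote $t$ sort them by $i+jt$, breaking ties arbitrarily after the first vote. Label them in order of $j$, and in random order for equal $j$. This is a band of width at most $k^2$ and entropy $\frac1k\log k!$, so $c\ge e^{-2}$. Finally, for each $\eps>0$ there is $V_0(\eps)\ge1$ such that
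\begin{equation}\label{hbound}
h(V)\le\tfrac12\log\big(c(V+V_0(\eps))\big)+\eps\qquad\text{for all }V\ge0 .
\end{equation}

A band is constrained at every scale of labels. The next lemma shows that a constraint at one coarse scale gives the same bound.

\begin{lemma}\label{kernel}
For each $\eps>0$ there are $\sigma>0$ and $V_1$ with the following property. Fix $A$, let $K$ be large enough, and let $K\le r\le AK$ and $V\ge V_1$. Then at most $(e^\eps cV)^{rK/2}$ chains with $K$ votes over $r$ candidates have at most $VrK$ crossings and can be labeled by $1/r,\dots,1$ so that
\[
\sum_{\text{crossings of labels }y,y'}e^{-|y-y'|/\sigma}\le\sigma^2VrK .
\]
\end{lemma}
\begin{proof}
The conditions are vacuous for $V\ge A/\sigma^2$, so by compactness we may treat $V$ as constant as $K\to\infty$. Fix the labels and the first vote, at a cost of $r!^2$. Uncross $q$ equal classes and give class $j$ the label $j/q$. This costs $\psi(A/q)$ per site and changes the weights by a factor of at most $e^{1/(q\sigma)}$. Both effects vanish when we let $q\to\infty$ at the end.

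\paragraph{Local Limit.} Choose an uncrossed chain, a vote, and a position uniformly at random. At the positions and votes around this origin, note the class of the occupant and its previous and next displacement. The displacements have mean absolute value at most $2V$. A subsequence therefore converges to a $\Z^2$-stationary labeled sequence of orders of type $\Z$. By subadditivity and concavity of entropy, its array of classes has entropy per site at least the limit that we wish to bound. By Fatou's lemma, it satisfies our two bounds on crossings per site. Entropy is affine under ergodic decomposition~\cite{keller}, so we consider one ergodic component.

Let $\rho_j$ be the density of class $j$, ignoring absent classes. Number the members of the class from left to right, and let $H_j(x,t)$ be the number given to the last one at or before position $x$ in vote $t$, with $H_j(0,0)=0$. The increments of $H_j$ are stationary and integrable. The ergodic theorem gives limiting slopes along both axes, and these are invariant under both shifts. So, for constants $v_j$,
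\[
H_j(x,t)=\rho_j(x-v_jt)+o(|x|+|t|)\quad\text{in }L^1 .
\]
Since $H_j$ is monotone in $x$, for fixed $L$ and each $t\le K$, with probability $1-o(1)$ all members of class $j$ that start in $[-2LK,2LK]$ have moved by $v_jt+o(K)$. The labeling forces $v_i\le v_j$ for $i<j$. In $K$ votes, such a member overtakes $\rho_i(v_j-v_i)K+o(K)$ members of class $i$. By stationarity, the two classes have at least $\rho_i\rho_j(v_j-v_i)$ crossings per site.

Let $v(s)$ and $y(s)$, for $s\in[0,1]$, be the quantile functions of the speed and of the label. Restrict to the candidates starting in $[1,LK]$ and to the likely event above for $t=K$. Fix the first vote, and order the labels within each class at random, so that they are equidistributed. We get a band with profile $v$. In all but $o(K)$ votes on average, these candidates determine the array in $[1,LK]$, up to a shift and $O(K)$ positions at the ends. So the entropy of the band is at least that of the component, minus $O(1/L)$. Thus~\eqref{subadd} bounds the entropy of the component.

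\paragraph{Choice of the Partition.} Put
\[
\kappa=\iint_{s<s'}(v(s')-v(s)),\qquad
\mathcal E=\iint_{s<s'}e^{-(y(s')-y(s))/\sigma}(v(s')-v(s)).
\]
Their averages over the components are at most $V$ and $\sigma^2V$. Below, $o_\sigma(1)$ tends to zero with $\sigma$, and bars denote averages over $i$. Let $\beta=\sqrt\sigma$, and cut $[\beta,1-\beta]$ into intervals $[a_i,b_i]$ of a common length $p\le\sigma^2$. Define
\[
\Gamma_i=\iint_{s<a_i,\ s'>b_i}e^{-(y(s')-y(s))/\sigma}\le1,
\qquad\text{so that}\qquad\sum_i\Gamma_i\Delta_i\le\mathcal E .
\]
Let $\xi,\xi'$ be independent, with density proportional to $e^{-\xi/\sigma}$ on $[0,\beta]$. Each has mean at most $\sigma$ and differential entropy $\log(e\sigma)+o_\sigma(1)$. By Jensen's inequality,
\[
\log\Gamma_i\ge2\log(e\sigma)-\E\big[y(b_i+\xi')-y(a_i-\xi)\big]/\sigma-o_\sigma(1).
\]
The intervals $[a_i-\xi,b_i+\xi']$ cover each point at most $(\xi+\xi')/p+2$ times, and $y$ grows by at most one. Hence $\overline{\log\Gamma_i}\ge2\log\sigma-o_\sigma(1)$. Writing $V_0=V_0(\eps/4)$ and using Jensen's inequality again,
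\[
\overline{\log(\Delta_i/p+V_0/p^2)}
\le\log\overline{\Gamma_i(\Delta_i/p+V_0/p^2)}-\overline{\log\Gamma_i}
\le\log\frac{\mathcal E+V_0/p^2}{\sigma^2}+o_\sigma(1).
\]
Cut each of the two end intervals dyadically toward the endpoint, until the step function $v$ is constant on the last part. All these parts have $p_i\Delta_i\le2\kappa$. By~\eqref{subadd} and~\eqref{hbound}, the entropy of the component is at most
\[
\frac{1-2\beta}2\log\frac{c(\mathcal E+V_0/p^2)}{\sigma^2}
+\beta\log\big(c(2\kappa+V_0)\big)+\frac\eps4+o_\sigma(1).
\]
We average over the components, using concavity, and take first $\sigma$ small and then $V_1$ large.
\end{proof}

\section{Upper Bound}

We start with the inequality for polygons, where $[\cdot,\cdot]$ denotes the determinant. Its case $k=2$ is a geometric-mean form of a theorem of Tabachnikov~\cite{tab}, and we claim no novelty for the lemma.

\begin{lemma}\label{polygon}
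Let $w_i\in\R^2$ satisfy $w_{i+M}=-w_i$ and $[w_i,w_j]\ge0$ for $i\le j\le i+M$. Let $D_k$ be the geometric mean of $[w_i,w_{i+k}]$ over $i\in[M]$. Then $D_k\ge D_1S_k$ for $0<k<M$, where $S_k=\sin(k\pi/M)/\sin(\pi/M)$.
\end{lemma}
\begin{proof}
We may assume that $D_1=1$. The Pl\"ucker relation for $w_i,w_{i+1},w_{i+k},w_{i+k+1}$ and superadditivity of the geometric mean give $D_k^2\ge1+D_{k-1}D_{k+1}$. The numbers $S_k$ satisfy this with equality. At an index minimizing $\rho=D_k/S_k$ we get $\rho^2S_k^2\ge1+\rho^2(S_k^2-1)$, so $\rho\ge1$.
\end{proof}

A \emph{configuration} is a tuple of $r$ compatible trajectories, the first of which is zero, whose points $z(x^a)$ lie in some axis-parallel unit square. Put $\gamma'=e^2\gamma$.

\begin{proposition}\label{square}
If $r/n\to\infty$ and $n/\log r\to\infty$, then the configurations have volume at most $((\gamma'+o(1))/(rn))^{rn/2}$.
\end{proposition}
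\begin{proof}
We first let $r/n$ grow slowly. The \emph{rate} of a class of configurations is
\[
\lim_{A\to\infty}\ \sup_{A'>A}\ \limsup_{n\to\infty}\ \max_{An\le r\le A'n}
\Big(\frac2{rn}\log(\text{volume})+\log(rn)\Big).
\]
We will show that the rate of all configurations is at most $\log\gamma'$.

We bound volumes by splitting the sites into finitely many parts, each a set of candidates times a set of votes, and multiplying the bounds for the parts. Choosing the parts does not affect the rate. Neither does fixing finitely many trajectories, as each ranges over a volume of at most $C^n$, by~\eqref{weak}. By~\eqref{weak} and the crude bound, a part with fractions $\beta$ of the candidates and $\beta'$ of the votes adds at most $\beta\beta'\log(C/(\beta\beta'^7))$ to the rate.

\paragraph{Shapes.} Fix a large integer $B$, and let $N=B^2$ and $\vartheta_i=\pi i/N$. Let
\[
\varphi_i(\theta)=\frac{\sin(\pi/N-|\theta-\vartheta_i|)}{\sin(\pi/N)}\ \text{ on }[\vartheta_{i-1},\vartheta_{i+1}],
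\qquad
s_i(x)=\frac Nn\sum_{t\in\Z}\varphi_i(\theta_t)x_t ,
\]
where $\varphi_i$ is zero elsewhere. We have $\sum_i\varphi_i\ge1$ and $\sum_i\varphi_i(\theta)\dir(\vartheta_i)=\dir(\theta)$. Hence $z=\frac2N\sum_{i=1}^Ns_i\dir(\vartheta_i)$.

Let $d$ be a difference of compatible trajectories, with $\theta^*\in[\vartheta_i,\vartheta_{i+1})$. Then $s_j(d)>0$ for $i+2\le j<i+N$. As $\varphi_{i+1}/\varphi_i$ is increasing, we cannot have $s_i(d)>0>s_{i+1}(d)$. So $s_1(d),\dots,s_N(d)$ changes sign at most once, and the argument preceding~\eqref{weak} gives $|s_j(d)|\le C_N|z(d)|$.

Translate the square to $[0,1]^2$. A \emph{shape} of a configuration consists of the empirical measure $\mu$ of the points $z(x^a)$ and, modulo constants, $C_N$-Lipschitz functions on the square that extend the maps $z(x^a)\mapsto s_i(x^a)$. All such tuples form a compact space, under weak and uniform convergence. Let $\Lambda(S)$ be the infimum of the rates of the neighborhoods of a shape $S$. This function is upper semicontinuous. By compactness, it suffices to show that $\Lambda\le\log\gamma'+o_B(1)$, where $o_B(1)\to0$ as $B\to\infty$.

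\paragraph{Flat Shapes.} Suppose that $\mu$ is uniform and the functions are linear, with gradients $\alpha_i$, where $\alpha_{i+N}=-\alpha_i$. In this step, $o(1)$ tends to zero as the neighborhood shrinks. We may assume that the shape is a limit of shapes of configurations. Then $\frac2N\sum_i\dir(\vartheta_i)\alpha_i^{\top}$ is the identity, and every sequence $(\langle\alpha_i,\xi\rangle)_{i\in[N]}$ changes sign at most once, ignoring zeros. By the Gantmacher--Krein theorem (see~\cite{karp}), this means that the nonzero minors $[\alpha_i,\alpha_j]$ with $1\le i<j\le N$ have the same sign. The Cauchy--Binet formula gives
\begin{equation}\label{binet}
\frac2{N^2}\sum_{i=1}^N\ \sum_{i<j<i+N}\sin(\vartheta_j-\vartheta_i)\,[\alpha_i,\alpha_j]=1,
\end{equation}
so this sign is positive.

Suppose that $\alpha_{i-1}=\alpha_i=\alpha_{i+1}=0$. Choose independent $\alpha_j,\alpha_{j'}$ with $j,j'\in[i+2,i+N-2]$, and a candidate near the center of the square. For a fixed positive fraction of the other candidates, the difference $d$ from this one has $s_j(d)s_{j'}(d)<0$. Then $d$ has constant sign on the support of $\varphi_i$, so $\frac Nn\sum_t\varphi_i(\theta_t)|d_t|=|s_i(d)|=o(1)$. The crude bound thus applies with $D=o(1)$ on a positive fraction of the sites, and $\Lambda=-\infty$.

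Otherwise, choose indices $i_b$ with $|i_b-bB|\le1$, $i_{b+B}=i_b+N$, and $\omega_b:=\alpha_{i_b}\ne0$. Let $I_b=\{bB+3,\dots,(b+1)B-3\}$. Let \emph{block} $b$ consist of the $K=(B-6)n/N$ votes whose angles lie between the first and last $\vartheta_i$ with $i\in I_b$. The votes outside the blocks add $o_B(1)$ to the rate. We use two facts:
\begin{itemize}
\item If $d$ changes from negative to positive in block $b$, then $s_{i_b}(d)<0<s_{i_{b+1}}(d)$.
\item If both these values are positive, then $d>0$ on the supports of all $\varphi_i$, $i\in I_b$.
\end{itemize}
If $\omega_{b+1}$ is a positive multiple of $\omega_b$, then block $b$ has $o(r^2)$ crossings, and Lemma~\ref{crude} and Corollary~\ref{tools} give $\Lambda=-\infty$. If it is a negative multiple, then the sign conditions make $\omega_{b+2}$ a positive multiple of $\omega_{b+1}$. So we may assume that all $[\omega_b,\omega_{b+1}]$ are positive. Write
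\[
\bar\alpha_b=\frac1{B-6}\sum_{i\in I_b}\alpha_i=p\,\omega_b+p'\omega_{b+1},
\qquad \mathcal A_b=4pp'[\omega_b,\omega_{b+1}],
\]
where $p,p'\ge0$. Assume that $pp'>0$. (Otherwise, replace zero coefficients by small positive ones in the next paragraph, which gives $\Lambda=-\infty$.)

Give each candidate the coordinates $u=2p\,s_{i_b}$ and $u'=2p's_{i_{b+1}}$, and the label $y=u'-u$. The points $(u,y)$ are nearly uniform in a parallelogram of area $\mathcal A_b$. Cover it by rectangles of length $\ell$ and height $w$, where $w\ll\ell\ll1$. Those near the boundary add a negligible amount to the rate. Any other one has $r'\approx r\ell w/\mathcal A_b$ candidates. By the second fact, their scores in the block lie between those of two further candidates, whose coordinates $u$ and $u'$ differ by at most $\ell+3w$. By the definition of $\bar\alpha_b$, the mean gap between these two trajectories in the block is at most $\ell+3w+o(1)$. By the first fact, $a$ can overtake $a'$ only if $0<u(a')-u(a)<y(a)-y(a')$. Since $\int_0^\infty te^{-t/\sigma}dt=\sigma^2$, ranking the candidates by $y$ satisfies Lemma~\ref{kernel} with $V=r'w/(\ell K)$. By the AM--GM inequality, the volume per site is at most
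\[
\frac{e(\ell+3w+o(1))}{r'}\Big(\frac{e^\eps c\,r'w}{\ell K}\Big)^{1/2}
\approx\Big(\frac{e^2c\,\mathcal A_b}{rK}\Big)^{1/2},
\]
where the relative error can be made arbitrarily small. Hence, with $\mathcal A$ the geometric mean of the $\mathcal A_b$, we have $\Lambda\le(1-6/B)\log(e^2cB\mathcal A)+o_B(1)$.

It remains to show that $B\mathcal A\le\pi+o_B(1)$. Let $D_k$ refer to the polygon $\omega_0,\bar\alpha_0,\omega_1,\bar\alpha_1,\dots$, with $M=2B$, and $\bar D_k$ to the polygon $\bar\alpha_0,\bar\alpha_1,\dots$, with $M=B$. We have $\mathcal A_b=4[\omega_b,\bar\alpha_b][\bar\alpha_b,\omega_{b+1}]/[\omega_b,\omega_{b+1}]$, so by Lemma~\ref{polygon},
\[
\mathcal A=4\bar D_1D_1^2/D_2^2\le\bar D_1/\cos^2(\pi/2B).
\]
By~\eqref{binet}, the AM--GM inequality, and Lemma~\ref{polygon} again,
\[
1\ge\frac{2(1-6/B)^2}B\sum_{k=1}^{B-1}\Big(\sin\frac{k\pi}B-\frac\pi B\Big)_+\bar D_k
\ge(1-o_B(1))\frac{B\bar D_1}\pi .
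\]
Thus $\Lambda\le\log\gamma'+o_B(1)$, uniformly over flat shapes.

\paragraph{General Shapes.} We use the theorems of Rademacher, Lebesgue, and Besicovitch~\cite{mattila}. At $\mu$-almost every point, for squares $Q$ centered there and shrinking, either $\mu(Q)/|Q|\to\infty$, or the shape restricted to $Q$ and rescaled converges to a flat one. So we can cover all but $\delta$ of the mass by finitely many disjoint squares with $\mu$-null boundaries, of two kinds. Those of the first kind have total area at most $\delta$. Those of the second kind lie in $[0,1]^2$ and, by upper semicontinuity, their rescaled shapes have rates $\Lambda_Q\le\log\gamma'+o_B(1)+\delta$. All the rates $\Lambda_Q$ are at most $C$. Splitting the candidates among the squares gives
\[
\Lambda\le\sum_Q\mu(Q)\log\frac{e^{\Lambda_Q}|Q|}{\mu(Q)}+O(\delta\log(1/\delta)).
\]
The log-sum inequality and $\delta\to0$ give $\Lambda\le\log\gamma'+o_B(1)$.

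\paragraph{Arbitrary Growth of $r/n$.} Fix $\eps>0$. There is $A\ge1$ such that the volume is at most $((\gamma'+\eps)/(rn))^{rn/2}$ for $An\le r\le A'n$, for every fixed $A'$ and large $n$. For larger $r$, cut the square into $k^2\approx\eps r/(An)$ equal squares, with $r_i$ candidates in the $i$-th one. Assigning the candidates and fixing one trajectory per square costs $r^{O(r)}=e^{o(rn)}$.

A square with $An\le r_i\le A'n$ contributes a factor $((\gamma'+\eps)k^{-2}/(r_in))^{r_in/2}$. By the crude bound, the same holds for $r_i<An$ up to a factor $e^{O(An^2)}$, and these factors multiply to $e^{O(\eps rn)}$. For $r_i>A'n$ and $A'$ large enough, the crude bound gives the same expression with $k^{-2}$ replaced by $\eps r_i/r$. These ``areas'' sum to at most $1+\eps$, and the log-sum inequality completes the proof.
\end{proof}

Let $x^1,\dots,x^m$ be independent standard Gaussian vectors in $\R^n$. Call them \emph{typical} if $\sum_{a,t}(x^a_t)^4\le4mn$ and, for each $t$, the empirical distribution function of the $x_t^a$ is within $m^{-1/4}$ of the Gaussian one, $\Phi$. This event has probability $1-o(1)$ and is independent of the induced votes. Put $x^\perp_t=x_t-\langle z(x),\dir(\theta_t)\rangle$, so that $|x|^2=\frac n2|z(x)|^2+|x^\perp|^2$.

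\begin{proposition}\label{upper}
Assume~\eqref{regime} and fix $\eps\ge0$. The probability that the trajectories are typical and compatible, and that $\sum_a|(x^a)^\perp|^2\ge\eps mn$, is at most
\[
(\gamma'/(mn))^{mn/2}\,e^{-\eps mn/2+o(mn)}.
\]
\end{proposition}
\begin{proof}
Cut $[-R,R]^2$ into small equal squares $Q$. Fix which $r_Q$ points $z(x^a)$ lie in each of them, and which $r_0$ lie outside. For typical trajectories we have $r_0\le4m/R^2$, and by the Cauchy--Schwarz inequality the outside ones contribute at most $4mn/R$ to $\sum_a|x^a|^2$. By Lemma~\ref{crude}, they are compatible with probability at most $(C/(r_0n))^{r_0n/2}e^{o(mn)}$.

The density of one trajectory is $\phi(z(x))^{n/2}e^{-|x^\perp|^2/2}$, where $\phi$ is the standard planar Gaussian density. Put $\mu_Q=|Q|\max_Q\phi$. Apply Proposition~\ref{square} in each square, or the crude bound if $r_Q\le\sqrt{mn}$. Fixing one typical trajectory per square costs $e^{o(mn)}$. The logarithm of our probability is at most
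\[
\frac n2\sum_Qr_Q\log\frac{\gamma'\mu_Q}{r_Qn}+\frac n2r_0\log\frac C{r_0n}
-\Big(\eps-\frac4R\Big)\frac{mn}2+o(mn).
\]
Use the log-sum inequality, refine the squares so that $\sum_Q\mu_Q\le1+1/R$, and let $R\to\infty$.
\end{proof}

\section{Lower Bound}

We now build chains from nearly optimal bands. We cut small pieces out of such a band, stack pieces that move at different speeds, and join the stacks in time. The difficulty is that the seams must preserve the single-crossing property exactly. We show that near-optimality makes a band regular enough for this.

\subsection{Pieces}

In this subsection and the next, $K,V\to\infty$ with $\log V=o(K)$, and $r=LKV$ for a constant $L$. For two sets of candidates $A,A'$ in a sequence of votes, let $\disc_G(A,A')$ be the average over the votes of
\[
\max\sum_I\Big|\frac{|A\cap I|}{|A|}-\frac{|A'\cap I|}{|A'|}\Big|,
\]
where the maximum is over partitions of the vote into at most $G$ intervals $I$. This is a pseudometric. If one partition has sum $\eps$ and each of its intervals holds a fraction $o(1/G)$ of $A$, then the maximum is $O(\eps)+o(1)$, because the other partition splits at most $G$ of these intervals.

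\begin{definition}
A \emph{piece} with \emph{drift} $\lambda\in[0,\frac12]$ has $r'=(1-o(1))r$ candidates, each with numbers $x(a),x'(a),y(a)$, and a nonempty family $\F$ of chains with $K$ votes. Their first vote is sorted by $x$ and their last one by $x'$. We require:
\begin{enumerate}
\item[(P1)] The $x(a)$ are distinct multiples of $1/r$ in $[0,1]$, we have $y(a)\in[0,1]$, and $-o(1)\le x'(a)-x(a)\le\lambda+o(1)$.
\item[(P2)] Each chain extends to a labeled one by a lowest and a highest class, the lower and upper \emph{markers}, each of size at least $K\sqrt V$. Both are within $O(\lambda)+o(1)$ of the set of original candidates in $\disc_{K\sqrt V}$. Let $F_t^-(a)$ and $F^+_t(a)$ be the fractions of these classes to the left of $a$ in vote $t$. Then $x,x'$ extend to the markers so that, up to $o(1)$, we have $F_1^\pm=x$, while $F_K^-$ and $F_K^+$ equal $x'$ and $x'-\lambda$ truncated to $[0,1]$.
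\item[(P3)] On every rectangular grid with both mesh sizes at least $K^{1/5}/\sqrt r$, the histograms of the points $(x,y)$ and $(x',y)$, each of mass $1/r$, are within $O(\lambda)+o(1)$ in $\ell_1$ of that of the uniform measure on $[0,1]^2$.
\item[(P4)] Outside a fixed set of $o(r)$ \emph{exceptional} candidates, if $a$ overtakes $a'$, then $y(a)-y(a')\ge K^{1/3}/\sqrt r$.
\end{enumerate}
The \emph{loss} of the piece is $\frac{r'}{2r}\log(cV)-\frac1{rK}\log|\F|$.
\end{definition}

Property (P2) is for stacking, and (P3) and (P4) are for joining in time. The last two involve a scale much finer than $1/\sqrt V$, where near-optimality gives no information. There we will relabel the candidates locally.

\begin{lemma}\label{pieces}
There are numbers $\eps_T$, tending to zero as $T\to\infty$, with the following property. For all constants $T\ge10$ and $L\ge2T$, there is a random piece that always has $\lambda\le T/L$ and loss at least $-C\log T$, and for which $\E\lambda\le1/L$ and the expected loss is at most $\eps_T$. The $o(1)$ terms are uniform over the outcomes.
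\end{lemma}
\begin{proof}
Fix $\eta>0$ and put $\eps=\eta^4$. We call a quantity \emph{small} if, for large $K$ and $V$, it is bounded by a function of $\eta$ that tends to zero. At the end we let $\eta\to0$ slowly, which turns small quantities into $o(1)$.

\paragraph{The Source.} Put $W=V_0(\eps)/\eps$, and choose $q$ with $\psi(W/q^2)\le\eps$. Take bands of widths $U\to\infty$ and entropies $\frac12\log(cU)+o(1)$, passing to subsequences so that these entropies are limits. Cut the labels into $M\sim\sqrt{U/W}$ equal \emph{layers}, where $M$ is eventually divisible by every integer. Cut each layer into $q$ equal classes and uncross them. There were at most $W/q^2$ crossings per site inside the classes, so this costs at most $\eps$ per site. The \emph{source} is a uniformly random uncrossed chain.

Averages over the source are understood as limits, first along each band and then as $U\to\infty$, with $K$ and $V$ held fixed. We take these limits along a fixed ultrafilter, so that they all exist. For given $K$ and $V$, we use a source for which the finitely many averages involved are close enough to their limits.

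Join the layers into \emph{groups} of $k\sim\sqrt{(1-3/T)V/W}$ consecutive ones. On average, a layer has at most $W$ crossings per site and a group has at most $k^2W$. The source has entropy per site at least $\log M+\frac12\log(cW)-\eps$, of which the interleaving of the groups accounts for at most $\log(M/k)$. So the groups have average entropy per site at least $\frac12\log(ck^2W)-\eps$. By~\eqref{hbound}, the layers have average entropy per site at most $\frac12\log(cW)+2\eps$. Consequently,
\begin{equation}\label{mixing}
\text{the interleaving of the layers in a group has entropy per site}\ \ge\log k-3\eps
\end{equation}
on average. Call the lowest and highest $\eta k$ layers of a group \emph{lower} and \emph{upper}, and the others \emph{middle}.

Choose a group, $K$ consecutive votes, and a window of $r$ consecutive positions in the group, all uniformly at random. Rescale the positions in the group so that the window is $[0,1]$. Our piece will consist of the middle candidates that start in the window.

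\paragraph{Even Interleaving.} Cut the votes of the group into cells of $s$ positions. If $s/k\to\infty$, a cell has only $e^{o(s)}$ possible histograms of layers. By~\eqref{mixing}, these histograms have mean entropy at least $\log k-3\eps-o(1)$. By Pinsker's inequality, their mean $\ell_1$-distance from the uniform one is $O(\eta^2)$. We use this for $s=K^{1/8}\sqrt r$, where $s/k=\Theta(K^{5/8})$. The word that only distinguishes lower, middle, and upper candidates also has entropy within $3\eps$ of its maximum. So, in cells of $V^{1/4}$ positions, the frequencies of these three kinds are within $O(\eta^2)$ of $(\eta,1-2\eta,\eta)$ on average.

By Markov's inequality, except with small probability, the resulting relative errors on $[-2,3]$ are small in the first vote, in the last vote, and in all but a small fraction of the others. Call such votes \emph{even}.

\paragraph{Markers.} Let $N_t^+(p)$ be the number of upper candidates to the left of position $p$ in vote $t$, minus their number to the left of $0$ in the first vote, divided by $\eta r$. Define $N^-_t$ likewise. For fixed $p$, and also along the path of a middle candidate, $N_t^+$ is nonincreasing in $t$ and $N_t^-$ is nondecreasing. Put $\sigma^\pm=-N_K^\pm(0)$ and $\lambda=\sigma^+-\sigma^-$, so that $\sigma^-\le0\le\sigma^+$.

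The net flow of upper candidates, summed over all cuts between positions, equals the number of their crossings with the rest of the group. The same holds for the lower ones. By the definition of a band, $\E\lambda$ is therefore at most $K/r$ times the average difference between the means of the group's profile over its upper and its lower labels. So $\E\lambda\le Kk^2W/r\sim(1-3/T)/L$.

Suppose that $\lambda\le T/L$. In an even vote, $N_t^\pm(p)=p+N_t^\pm(0)$ on $[-2,3]$, up to a small error. Hence each middle candidate that starts or stands in $[-1,2]$ has moved by an amount in $[\sigma^-,\sigma^+]$, up to a small error. Let $x$ be the first position, and let $x'$ be the last position minus $\sigma^-$. Uncross the upper and the lower candidates of the group, and take as markers those that start in the window. This gives (P1) and the formulas in (P2). In an even vote, each of our three sets differs from the set of occupants of $[0,1]$ of the same kind by a fraction $O(\lambda)$, plus a small one. The cells of $V^{1/4}$ positions then give the bounds on $\disc_{K\sqrt V}$.

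\paragraph{New Labels.} For $\ell$ a power of two, take $\ell$ consecutive members of a layer in a vote of the source, all chosen at random. Let $\Psi(\ell)$ be the mean squared norm of the vector of their $q$ class frequencies. For $\ell\le\ell'$, the difference $\Psi(\ell)-\Psi(\ell')$ is the mean squared distance between the frequencies in an interval of length $\ell'$ and in one of its $\ell'/\ell$ parts. So $\Psi$ is nonincreasing and converges. Crucially, it does not depend on $K$ or $V$.

Using positions within a layer and a random offset, cut each layer into \emph{boxes} of about $K^2$ members, and these into \emph{subboxes} of about $\sqrt K$ members, both powers of two. As $\Psi$ converges, the class frequencies of a subbox and of its box differ by $o(1)$ on average. A candidate moves by at most $2KW$ positions in its layer on average. So only a fraction $o(1)$ of the candidates change boxes between the first and the last vote, and the frequencies in a box change by $o(1)$ on average.

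Give the $i$-th layer of the group the interval $[(i-1)/k,i/k]$. For each box, cut this interval into $q$ consecutive subintervals, in proportion to the class frequencies in the first vote. Let $y(a)$ be independent and uniform in the subinterval that belongs to the initial box and the class of $a$.

Consider the first or the last vote, and a cell of $K^{1/8}\sqrt r$ positions. Up to small errors on average, it holds equally many members of each layer. Apart from $O(\sqrt K)$ of them, these $\Theta(K^{5/8})$ members form a union of subboxes. So the mean law of their new labels is close to uniform, in total variation. A square of side $K^{1/8}/\sqrt r$ should hold $K^{1/4}\to\infty$ points, so by independence the histogram on such squares has small expected $\ell_1$-error. At the last vote, our piece differs from the occupants of the window by a fraction $O(\lambda)$, plus a small one. Cells of the coarser grids are unions of such squares, up to a fraction $o(1)$. This gives (P3), except with small probability.

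Call $a$ exceptional if it changes boxes, or if $y(a)$ is within $K^{1/3}/\sqrt r$ of an end of its subinterval. As $qkK^{1/3}/\sqrt r\to0$, the expected fraction of such candidates is $o(1)$. Two other candidates that cross are either in different layers, or in different classes of the same box. This gives (P4).

\paragraph{Entropy.} Let $\Pi$ be the chain on all $r$ candidates that start in the window, named by their first positions. Tile the groups by intervals of votes and by windows, with random offsets. The records cost at most $2\psi(2/L)$ per site. So
\[
H(\Pi)\ge rK\big(\tfrac12\log(cV)-o_T(1)\big),
\]
where $o_T(1)\to0$ as $T\to\infty$. The expected number of crossings of $\Pi$ is at most $VrK$.

Call the outcome \emph{good} if all the estimates above hold, $\lambda\le T/L$, and $\Pi$ has at most $TVrK$ crossings. It is bad with probability $p\le2/T+o(1)$. By Lemma~\ref{crude} and concavity, the entropy per site of $\Pi$ given a bad outcome is at most $\frac12\log(CV/p)+o(1)$. Thus the displayed bound survives conditioning on a good outcome, and after this conditioning $\E\lambda\le1/L$.

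The \emph{type} of an outcome lists $\lambda$, the middle and exceptional candidates, and the values $x'$ and $y$, the latter rounded to multiples of $1/r$. There are $r^{O(r)}=e^{o(rK)}$ types. For each type, take all chains $\Pi$ of good outcomes of this type, and restrict them to the middle candidates. This is a piece. Choose it with the conditional probability of its type. The entropy bound and Corollary~\ref{tools} bound its expected loss from above, and Lemma~\ref{crude} bounds its loss from below.
\end{proof}

\subsection{Stacks}

\begin{lemma}\label{stack}
Take a fixed number $N$ of pieces with the same $K$ and $L$, whose sizes $r_j$ are within constant factors of each other and whose drifts satisfy $\lambda_j\le\lambda$. Let $\Sigma_{j+1}\ge\Sigma_j+\lambda_j$. There is a family of chains on the union of the pieces, of size at least
\[
\binom{r_1+\dots+r_N}{r_1,\dots,r_N}^{K}\ \prod_j|\F_j|\,e^{-(\delta+o(1))r_jK},
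\]
where $\delta$ depends only on $N$ and $\lambda$, and tends to zero with $\lambda$. Each of these chains restricts to a member of $\F_j$ on piece $j$. For $a$ in piece $j$ and $a'$ in piece $j'>j$:
\begin{enumerate}
\item $a$ never overtakes $a'$;
\item if $a'$ starts to the left of $a$, then $x(a')\le x(a)+o(1)$;
\item if $a'$ ends to the right of $a$, then $x'(a')+\Sigma_{j'}\ge x'(a)+\Sigma_j-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We add the pieces one at a time, keeping the upper markers of the last one. To add piece $j+1$, let $G=KV^{1/(j+2)}$, with $V$ taken from the first piece. In vote $t$, give each member $a$ of the current stack the key $\lfloor GF_t^+(a)\rfloor-t$, computed from its upper markers. Give each member $a'$ of the new piece the key $\lfloor GF_t^-(a')\rfloor$, computed from its lower markers. Merge the two votes by keys, interleaving equal keys in any way. Then erase these two sets of markers. The keys of the remaining old members strictly decrease with $t$, and those of the new ones do not decrease. So we get a labeled chain, whatever interleavings we choose, and the first claim holds.

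As $K\ll G\ll K\sqrt V$, the keys of each erased set are within $o(1)$ of the uniform distribution on $[G]$. Hence the erased sets are at distance $o(1)$ in $\disc_{G'}$, for every $G'=o(G)$. By the triangle inequality and induction, all pieces and marker sets used so far are within $O_N(\lambda)+o(1)$ of each other at the resolution needed in the next step. In particular, the keys of the old and of the new candidates, markers excluded, have distributions within $O_N(\lambda)+o(1)$ in $\ell_1$, on average over the votes.

Suppose that there are $R$ old candidates. If $g$ old and $g'$ new candidates share a key, they have $\binom{g+g'}g$ interleavings. By Stirling's formula, $G=o(r)$, and continuity of binary entropy, the logarithms of these numbers sum to $\log\binom{R+r_{j+1}}R$ per vote, up to an error of the allowed size. This gives the count.

At each point of a merged vote, the fractions of the two erased sets to its left differ by $o(1)$. By (P2), each piece has $F_1^+=F_1^-+o(1)$ and $F_K^+\ge F_K^--\lambda_j-o(1)$ at every point. By (P1) and induction, a candidate $a$ from piece $i\le j$ satisfies
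\[
F_1^+(a)\le x(a)+o(1),\qquad F_K^+(a)\ge x'(a)+\Sigma_i-\Sigma_{j+1}-o(1)
\]
with respect to the upper markers of piece $j$. A candidate $a'$ from piece $j+1$ has $F_1^-(a')\ge x(a')-o(1)$ and $F_K^-(a')\le x'(a')+o(1)$. Comparing keys gives the last two claims.
\end{proof}

\subsection{Joining the Stacks}

\begin{proposition}\label{lower}
Under~\eqref{regime}, there are at least $((\gamma-o(1))m/n)^{mn/2}$ chains with $n$ votes over $m$ candidates.
\end{proposition}
\begin{proof}
We imitate points $(\xi,y)$ that stand at $\xi+\tau y$ at time $\tau$. Fix $\eps>0$ and $\Theta<\pi/2$. For a density $f(\xi,y)$, let $P_\tau$ be the density of $\xi+\tau y$. The standard Gaussian density satisfies
\begin{equation}\label{gauss}
\iint f\log\frac{P_\tau(\xi+\tau y)^2}{f}=-\log(1+\tau^2).
\end{equation}
Choose a probability density $f$ that is constant on each of finitely many squares, vanishes elsewhere, and satisfies~\eqref{gauss} up to $\eps$ for $|\tau|\le\tan\Theta$. Constants in $O(\cdot)$ may depend on $\Theta$ and $f$ only. Choose
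\[
\beta,\quad 1/T,\quad \ell,\quad \delta,\quad w,\quad 1/B
\]
in this order, each small enough in terms of the previous ones. All of them stay fixed as $m\to\infty$.

\paragraph{Blocks.} We make $B$ blocks of $K=n/B$ votes, at first on separate candidate sets. For block $b=0,\dots,B-1$, let $\tau_b=\tan(-\Theta+2\Theta b/B)$ and $\Delta_b=\tau_{b+1}-\tau_b$. Cut the $(X,Y)$-plane into columns of width $\ell$ and strips of height $w$. Use each rectangle of this grid that lies inside the image of one square of $f$ under $(\xi,y)\mapsto(\xi+\tau_by,y)$. With $f$ denoting the value on that square, give the rectangle an independent random piece from Lemma~\ref{pieces}, with
\[
r=(1+\beta)mf\ell w,\qquad L=\frac\ell{w\Delta_b},\qquad V=\frac{(1+\beta)mfw^2\Delta_b}K .
\]

Number the $O(1/w)$ relevant strips from the bottom, so that strip $j$ starts at $Y_j=Y_0+jw$. In each column, increase every drift by a constant so that its mean is $1/L$, and give unused rectangles the value $1/L$. Let $\Sigma_j$ be the sum of these values below strip $j$. By Kolmogorov's inequality, $|L\Sigma_j-j|\le\delta/w$ for all $j$, except with probability $O(T^2w/\delta^2)$. The losses are at least $-C\log T$, so we can fix pieces for which this holds and the mean loss, weighted by $r$, is at most $\eps$.

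Stack the pieces of each column by Lemma~\ref{stack}. Their drifts tend to zero as $B\to\infty$, so this costs at most $\eps$ per site. Write the stacks next to each other, from left to right. A candidate in a rectangle contributes, up to these errors, an entropy per vote of
\[
\frac12\log(cV)+\log\frac P{fw}=\frac12\log\Big((1+\beta)\,c\,\frac mn\cdot B\Delta_b\cdot\frac{P^2}f\Big),
\]
where $P$ is the sum of $fw$ over the used rectangles of its column. As $\ell,w\to0$, this step function converges to $P_{\tau_b}$ in $L^1$, uniformly in $b$. Also, $B\Delta_b=2\Theta(1+\tau_b^2)+O(1/B)$. By~\eqref{gauss}, the resulting family $\F_b$, on $m_b\le(1+\beta)m$ candidates, satisfies
\begin{equation}\label{block}
\log|\F_b|\ge\tfrac12m_bK\log(2\Theta c\,m/n)-C\eps mK .
\end{equation}

For a candidate in column $[\chi,\chi+\ell]$ and strip $j$, put
\[
X=\chi+\ell x,\qquad Y=Y_j+wy,\qquad X'=\chi+\ell(x'+\Sigma_j)+Y_0\Delta_b .
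\]
Then $X'=X+Y\Delta_b+O(\delta/B)$. By Lemma~\ref{stack}, two candidates can cross only if their values of $X$ differ by $O(1/B)$. So there are $O(m/n)$ crossings per site.

\paragraph{Junctions.} In each block, discard the exceptional candidates and those whose $X$ is within a sufficiently large multiple of $\delta/B$ of a column boundary. Also discard those whose $Y$ is within $\eta_m$ of a strip boundary, where $\eta_m\to0$ more slowly than the errors in Lemma~\ref{stack} and than $\rho:=n^{1/4}/\sqrt m$. This removes $O(\delta m/(B\ell))$ candidates from the block.

The \emph{level} of a remaining candidate is $\lfloor Y/\rho\rfloor$. By (P4) and Lemma~\ref{stack}, the levels label the block. Candidates of equal level are sorted by $X$ in the first vote and by $X'$ in the last one. Moreover, if the level of $a'$ exceeds that of $a$ by $D\ge1$, then:
\begin{itemize}
\item if $a'$ starts to the left of $a$, then $X(a')-X(a)\le o(D\rho)$;
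\item if $a'$ ends to the right of $a$, then $X'(a')-X'(a)\ge-o(D\rho)$.
\end{itemize}
Within a piece these statements are exact. For different columns they follow from the discarded margins and the estimate for $X'$. For different pieces of a column they follow from Lemma~\ref{stack}, as $D\rho\ge\eta_m$.

Let $\zeta=\delta/B$, and cut the $X$-axis into cells of length $\zeta\rho$. For each level $i$ and cell $k$, match the level-$i$ candidates of block $b$ that have $X'$ in cell $k$ with the level-$i$ candidates of block $b+1$ that have $X$ in cell $k+4i$. Match as many as possible, preserving their order. A \emph{thread} is a sequence of matched candidates that runs through all the blocks. The threads do not depend on which chains we choose from the families $\F_b$.

Any such choice gives a sequence of $n$ votes over the threads, and we claim that the levels label it. Only the junctions need checking. Threads of equal level keep their order there. Suppose that the level of $a'$ exceeds that of $a$ by $D$, and $a'$ ends block $b$ to the right of $a$. Then in the next block
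\[
X(a')-X(a)\ge(4D-2)\zeta\rho-o(D\rho)\ge D\zeta\rho,
\]
so $a'$ starts it to the right of $a$. This proves the claim.

\paragraph{Counting.} We use the coordinates $(X-\tau_bY,Y)$ at the start of block $b$, and $(X'-\tau_{b+1}Y,Y)$ at its end. They change by $O(\delta/B)$ in each block and at each junction, and so by $O(\delta)$ in total. The grid of cells and levels is coarse enough for (P3). Consider the region at distance more than a large multiple of $\ell$ from the boundaries of the squares of $f$. There, the histograms on both sides of a junction are within $O(\delta m/(B\ell))$ of that of the locally constant density $(1+\beta)mf$. So only this many candidates from the region are left unmatched. The number of threads is therefore at least
\[
(1+\beta)m-O(\ell m)-O(\delta m/\ell)\ge m .
\]
Keep exactly $m$ threads, which deletes at most $\beta m$ candidates from each block. By~\eqref{block} and Corollary~\ref{tools}, each block retains at least $(2\Theta c\,m/n)^{mK/2}e^{-C\eps mK}$ chains. We multiply over the blocks, and let $\eps\to0$ and $\Theta\to\pi/2$.
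\end{proof}

\section{The Typical Election}

\begin{proof}[Proof of Theorem~\ref{main}]
We first consider chains. Gaussian trajectories induce each sequence of votes with probability $m!^{-n}$, independently of being typical. Propositions~\ref{upper} and~\ref{lower} show that there are $((\gamma+o(1))m/n)^{mn/2}$ chains. They also show that, for each fixed $\eps'>0$, all but an $e^{-\eps'mn/3}$ fraction of the chains are induced by some typical trajectories with $\sum_a|(x^a)^\perp|^2<\eps'mn$.

It thus suffices to show that typical trajectories with $\sum_a|(x^a)^\perp|^2=o(mn)$ induce an election at distance $o(nm^2)$ from $G_{m,n}$. Let $\mu$ be the empirical measure of the points $z^a=z(x^a)$. Its second moment is at most $4$. The mean of $|x_t^a-\langle z^a,\dir(\theta_t)\rangle|$ tends to zero. So, for each $s$, the characteristic function of $\mu$ at $s\,\dir(\theta_t)$ is within $o(1)$ of $e^{-s^2/2}$, on average over $t$. These characteristic functions are equicontinuous, so $\mu$ converges to the standard Gaussian distribution.

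We can therefore match the points $z^a$ with the points $g^a$ so that all but $o(m)$ pairs are at distance $o(1)$. In both elections, the position of $a$ in vote $t$ is $m\Phi(\langle g^a,\dir(\theta_t)\rangle)+o(m)$, on average over the sites. The Spearman distances sum to $o(nm^2)$, as required.

Finally, forgetting the order of the voters or the names of the candidates changes all counts by factors of at most $n!\,m!=e^{o(mn)}$, and preserves isomorphic distances. A domain with $n$ orders gives a chain. Conversely, the votes of a chain lie in some maximal single-crossing domain, which has $\binom m2+1\ge n$ orders, and hence in a domain with exactly $n$ orders. Each such domain contains at most $n^n$ chains. So both statements hold for every choice of $\mathcal S$.
\end{proof}

\section{Conclusions}

For $\log m\ll n\ll m$, there are very many nonisomorphic single-crossing elections, but in the isomorphic swap and Spearman distances almost all of them lie near one point. That point is easy to generate, and its description does not involve the constant $\gamma$.

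Several questions remain. We expect the Gaussian limit to hold for every $n\ge3$ with $n=o(m)$, but our proof needs $n/\log m\to\infty$. For $n/m\to\infty$ we expect the limit of sorting networks~\cite{dauvergne}, and for $n=\Theta(m)$ we do not know what the limit should be. We have not computed $\gamma$. Finally, our results do not give an efficient sampler that is close to uniform in total variation, which is the strong form of the question of Faliszewski et al.~\cite{source}.

\end{document}
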